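# How Much Feedback Does Distributed Estimation Need? A Sharp Threshold for Random Nonlinear Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the FADE algorithm, each agent computes a statistic from its own measurements and the network averages these statistics. Nothing that an agent hears changes what it contributes. For linear sensors, this gives centralized accuracy with messages as short as the parameter. We show that typical nonlinear sensors require feedback, and we determine how much.

Our sensing functions are independent stationary gaussian fields of finite range, observed in gaussian noise. There are $K$ measurement channels, and the parameter lies in a $d$-dimensional cube of side $\ell$. We obtain three results.

First, suppose that each agent has $q<d$ channels, the fields have a multiscale form with smoothness below $d/q$, and $\ell$ exceeds a polynomial in $K$. Then, with high probability, every almost everywhere differentiable FADE-type estimator with $m$ numbers per message is worth at most $m+\varepsilon$ raw channels, on average over the cube. Averaging thus gains essentially nothing over discarding all but $m$ channels.

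Second, let the network compute anything that is fixed independently of the sensing functions, which may now be infinitely smooth. The necessary feedback per agent is $d\log_2\ell$ bits, up to terms logarithmic in $K$, the time horizon and the upload length. Below this threshold, the estimating agent must exchange $\Omega(K)$ bits to come within a constant factor of centralized accuracy. Above it, $O(\log\ell\,\log t)$ bits give nearly centralized accuracy at time $t$, provided $K\gg\log\ell$ and $t$ exceeds a polynomial in $K$.

Third, if every agent can identify the parameter alone, a smooth efficient FADE-type estimator exists with $(d^2+3d-2)/2$ numbers per message. For large networks, this size is optimal in the worst case among smooth estimators.

**Index Terms.** Distributed estimation, nonlinear sensors, feedback, consensus+innovations, communication complexity.

## I. Introduction

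A network of sensors is useful because its agents can pool their data. Short messages can carry out this pooling only if they combine many measurements and keep the part that concerns the unknown parameter. The distributed estimators in use combine measurements in one of two ways.

**Estimation with feedback.** In consensus+innovations (CI) algorithms [2], an agent compares its measurement with the one predicted by its current estimate. That estimate was formed with the help of the network. What the agent contributes therefore depends on what it has heard.

**Estimation without feedback.** In the FADE algorithm of Simões and Xavier [1], an agent compares its measurement with its own running mean. The network only averages quantities that the agents could have computed in isolation. This separation makes FADE easy to derive and analyze, and in the simulations of [1] it is far more accurate than CI. One-shot federated estimation and one-shot over-the-air aggregation have the same structure.

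FADE was designed for linear-gaussian models, and [1] suggests that the greater complexity of CI may be the price of wider applicability. This raises the question of whether feedback can be avoided for nonlinear sensors and, if not, how much of it is needed.

**Closest related work.** Kar, Moura and Ramanan [3] introduced separably estimable models, in which an average of local statistics determines the parameter, and gave consistent algorithms for them. Kar and Moura [4] attained efficiency for exponential families. Sahu, Kar, Moura and Poor [5] attained the optimal rate for nonlinear least squares under a monotonicity condition. The algorithms of [4], [5] use feedback, but these works do not show that it is needed.

Lower bounds for estimation with few bits [6], [7] limit what each agent may send. So do the separations between interactive and noninteractive protocols in [8], [9], which also rely on a growing dimension. Here the dimension is fixed, and each agent may upload its whole sufficient statistic at high precision. The bottleneck is the size of the aggregate. One step of our proof is a Fisher-information form of an inequality of Hadar, Liu, Polyanskiy and Shayevitz [10].

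Counting smooth real-valued messages goes back to Abelson [11] and to Luo and Tsitsiklis [12]. When each agent can identify the parameter, the standard efficient rule weights local estimates by local information matrices; see, for example, [13]. That rule averages $d(d+3)/2$ numbers. We know of no earlier lower bound on this size, nor of an earlier threshold for the amount of feedback.

**Contributions.** Under the assumptions stated in Sections II and IV, we prove the following.

1. For random multiscale sensors that no agent can invert, a FADE-type estimator with $m$ numbers per message is essentially no better than $m$ raw channels (Theorem 1).
2. For random sensors and any network that is chosen independently of them, the gain from aggregation appears at $d\log_2\ell$ bits of feedback (Theorems 2 and 3). This is the number of bits that names the unit cell containing the parameter. To leading order, no feedback is cheaper than an estimate of the parameter.
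3. For smooth sensors and smooth estimators, we find the exact worst-case message size at which efficiency is possible without feedback (Theorem 4).

The main difficulty is that the agents know all the sensing functions and can tailor their statistics to them. Our bounds hold simultaneously for all such designs.

**Paper organization.** Section II states the problem, and Section III derives the estimators. Section IV gives the theorems, which Section V illustrates. Section VI concludes. The proofs are in the appendices.

## II. Problem statement

There are $N\ge2$ agents. The parameter $\theta$ lies in $\Theta=[0,\ell]^d$, where $d\geq 2$ and $\ell$ is a positive integer. We write $\langle X\rangle=\ell^{-d}\int_\Theta X(\theta)\,d\theta$. Matrix norms are Frobenius norms unless stated otherwise.

**The measurement model.** At time $t=1,2,\dots$, agent $n$ measures
$$y_n(t)=f_n(\theta)+v_n(t)\in\mathbf R^q .$$
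Bars denote time averages, so that $\bar y_n(t)=\frac1t\sum_{\tau\le t}y_n(\tau)$. Stacking the $f_n$ gives a map $f$ with $K=Nq$ coordinates, which we call *channels*. Its Jacobian is $H(\theta)\in\mathbf R^{K\times d}$. Every agent knows all of $f$.

**Assumption 1 (Gaussian noise).** The vectors $v_n(t)$ are independent and distributed as $\mathcal N(0,I_q)$.

The centralized benchmark for the mean-square error (MSE) is the Cramér–Rao value $\operatorname{tr}\big((H^TH)^{-1}\big)/t$.

**The sensor model.** To describe typical nonlinear sensors, we draw $f$ at random, once and independently of the noise, and reveal it to the agents. For instance, $\theta$ may be the position of an emitter and $f_n$ the signal-strength map of agent $n$.

**Assumption 2 (Random sensors).** The channels are independent copies of a centered stationary gaussian field $\xi$ on $\mathbf R^d$ with $C^1$ paths. Its covariance vanishes at lags $\|x\|_\infty\ge1$. Its gradient has covariance $I_d$ and satisfies $\mathbf E\|\nabla\xi(x)-\nabla\xi(0)\|^2=O(\|x\|^{2\alpha})$ for some $\alpha\in(0,1]$.

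Thus $\ell$ is measured in correlation lengths. At each $\theta$, the matrix $H(\theta)$ has independent standard gaussian entries. It is independent of $f(\theta)$, because the covariance is even. By the inverse Wishart formula, for $K>d+1$ the benchmark has mean
$$\frac{d}{(K-d-1)\,t}.\tag{1}$$

Only Theorem 1 uses the following special case of Assumption 2.

**Assumption 3 (Detail at all scales).** We have $q<d$ and
$$\xi(x)=\gamma\sum_{j\ge0}2^{-sj}\xi_j(2^jx),\qquad 1<s<d/q .$$
The layers $\xi_j$ are independent centered stationary gaussian fields with a common nonzero, radial, $C^\infty$ covariance supported in the unit ball. The constant $\gamma$ normalizes the gradient.

Such fields have continuous derivatives of every order below $s$. For scalar sensors, they can be $d-1$ times continuously differentiable.

Throughout, $C$ and $c$ denote positive constants that depend only on $d$, $q$ and the law of $\xi$. Their values may change from line to line.

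**The communication model.** We treat the network as a service. Fix a horizon $t$. Following a fixed finite schedule, agents hand bits to the network and the network delivers bits to agents. Each delivered bit is a function of all the bits handed in so far and of a random seed $\omega$.

The seed may contain the sequence of communication graphs and all random choices of the agents. It is independent of the sensors and the noise, and everyone may know it.

**Assumption 4 (Generic network).** The schedule and the functions computed by the network do not depend on $f$.

The network may run consensus, gossip or any other computation, and its internal traffic is not charged. Some restriction of this kind is unavoidable, since a network that knew $f$ could act as the central node.

Each bit that an agent hands in may be any measurable function of its $t$ measurements, the bits it has received, and $\omega$. These functions may depend on $f$ arbitrarily. Finally, agent 1 outputs an estimate $\hat\theta$ from everything it has seen. We call this a *$(B,L,\beta)$-protocol* if

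- agent 1 sends and receives at most $B$ bits in total;
- every other agent hands in at most $L$ bits, where $L\geq1$;
- every other agent receives at most $\beta$ bits before its last transmission.

The integer $\beta\geq 0$ measures the feedback. FADE, run in finite precision, has $\beta=0$.

**The problem addressed in this paper.** We ask how large $\beta$ must be for a protocol with $B\ll K$ to approach (1). We also ask how accurate FADE can be made with real-valued messages of a given size.

## III. Deriving the estimators

### A. FADE for nonlinear sensors

As in [1], let $W(t)$ be i.i.d. symmetric stochastic matrices that follow the sparsity of a random graph and are independent of the noise. We assume that $\mathbf E[W(t)^2]-\mathbf 1\mathbf 1^T/N$ has spectral radius $\lambda^2<1$. This holds for Metropolis weights on a network that is connected on average [1, Lemma 1].

A *FADE-type estimator of size $m$* consists of encoders $\varphi_n:\mathbf R^q\to\mathbf R^m$ and a decoder $\Psi:\mathbf R^m\to\mathbf R^d$. It runs
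$$x_n(t)=\sum_{k=1}^NW_{nk}(t)\Big(x_k(t-1)+\varphi_k(\bar y_k(t))-\varphi_k(\bar y_k(t-1))\Big),\qquad\hat\theta_n(t)=\Psi(x_n(t)),\tag{2}$$
where $x_k(0)$ and $\varphi_k(\bar y_k(0))$ are read as zero. The algorithm of [1] has $m=d$, linear encoders and $\Psi=\mathrm{id}$.

Put $\psi(\theta)=\frac1N\sum_n\varphi_n(f_n(\theta))$. We call $\theta$ *regular* if each $\varphi_n$ is differentiable at $f_n(\theta)$ and $\Psi$ is differentiable at $\psi(\theta)$. We require that the maps be Borel with at most linear growth, and that almost every $\theta$ be regular. No bound is placed on their derivatives. At a regular point, let
$$\Phi=\big[\,D\varphi_1(f_1(\theta))\ \cdots\ D\varphi_N(f_N(\theta))\,\big]\in\mathbf R^{m\times K},\qquad G=\tfrac1N\,D\Psi(\psi(\theta))\,\Phi .$$

**Lemma 1.** *Let Assumption 1 hold. At a regular $\theta$, every agent satisfies $\hat\theta_n(t)=\Psi(\psi(\theta))+G\bar v(t)+o(t^{-1/2})$ in $L^2$.*

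*Proof.* See Appendix A. ∎

We measure accuracy by the *worth*
$$w(\theta)=\lim_{t\to\infty}\frac{d}{t\,\mathrm{MSE}(\hat\theta_n(t))}.$$
By Lemma 1, $w=d/\|G\|^2$ if $\Psi(\psi(\theta))=\theta$, and $w=0$ otherwise. In view of (1), the worth is roughly the number of channels that a central node would need to be equally accurate. By Jensen's inequality, the benchmark itself has mean worth at least $K-d-1$.

### B. A protocol with feedback

The following protocol is a quantized version of Le Cam's one-step method [14]. Transmitted real numbers are rounded to multiples of $t^{-2}$ and clipped to $[-t^2,t^2]$.

**Step 1. A pilot estimate.** Agent 1 receives the running means of $k=\lceil C_0\log_2(2\ell)\rceil$ fixed channels, where $C_0$ is a constant chosen in Appendix D. On the grid of spacing $1/\lceil\sqrt t\,\rceil$ in $\Theta$, it finds the point $\tilde\theta$ that best fits them in the maximum norm.

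**Step 2. Feedback.** The network delivers $\tilde\theta$ to all agents.

**Step 3. One sum.** Let primes refer to the other $K-k$ channels, and let $\tilde H$ be their Jacobian at $\tilde\theta$, with pseudoinverse $\tilde H^+$. The correction $\tilde H^+\big(\bar y'(t)-f'(\tilde\theta)\big)$ is a sum of one $d$-vector per agent. The network adds these vectors, and agent 1 adds the result to $\tilde\theta$.

The network only forwards, broadcasts and adds, so Assumption 4 holds.

## IV. Theoretical analysis

Fix $\varepsilon\in(0,1)$. We first find the best accuracy of FADE-type estimators.

**Theorem 1 (Without feedback, $m$ numbers are worth $m$ channels).** *Let Assumptions 1 and 3 hold, and let $\ell\ge(K/\varepsilon)^C$. With probability at least $1-\varepsilon$ over the sensors, every FADE-type estimator of every size $m\le K$ satisfies*
$$\langle w\rangle\le m+\varepsilon .$$
*Conversely, if $2d<m\le K$, forwarding $m$ raw channels gives a FADE-type estimator of size $m$ with $\mathbf E\langle w\rangle\ge m-d-1$.*

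*Proof.* See Appendix B. ∎

Efficiency requires each measurement to be weighted by the slope of its sensor at the true parameter. An agent sees only the value of its sensor, and the slope varies along the corresponding level set. The theorem shows that no joint design of the encoders can compensate for this.

The next theorem dispenses with differentiability, with averaging and with Assumption 3. It also allows interaction.

**Theorem 2 (Below the threshold).** *Let Assumptions 1, 2 and 4 hold, and let*
$$\beta\le d\log_2\ell-C\log_2(KLt/\varepsilon).\tag{3}$$
*With probability at least $1-\varepsilon$ over the sensors, every $(B,L,\beta)$-protocol on the given network satisfies*
$$\langle\mathrm{MSE}(\hat\theta)\rangle\ge\frac{c_0\,d}{(B+q)\,t},$$
*where $c_0>0$ is an absolute constant.*

*Proof.* See Appendix C. ∎

**Theorem 3 (Above the threshold).** *Let Assumptions 1 and 2 hold, with $K\ge C\varepsilon^{-1}\log_2(2\ell)$ and $t\ge(K/\varepsilon)^C$. The protocol of Section III-B has*
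$$\beta\le d\log_2\ell+d\log_2t,\qquad L\le C\log_2t,\qquad B\le C\log_2(2\ell)\log_2t .$$
*At every $\theta\in\Theta$, its MSE, averaged over the sensors, is at most $(1+\varepsilon)\,d/(Kt)$.*

*Proof.* See Appendix D. ∎

Finally, we turn to deterministic $C^\infty$ sensors. A FADE-type estimator is *smooth* if its maps are $C^\infty$. It is *efficient* if, at every interior $\theta$, the matrix $H$ has rank $d$ and $t\,\mathrm{MSE}\to\operatorname{tr}\big((H^TH)^{-1}\big)$. The sensors are *locally observable* if each $f_n$ is an embedding of $\Theta$, that is, injective with a Jacobian of rank $d$.

**Theorem 4 (Exact sizes for efficiency).** *Let Assumption 1 hold, and let $m_\star=(d^2+3d-2)/2$.*

*(a) Locally observable $C^\infty$ sensors always admit a smooth efficient FADE-type estimator of size $m_\star$.*

*(b) If $N>d(m_\star-1)$, there are locally observable $C^\infty$ sensors, for a suitable $q$, that admit none of smaller size.*

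*(c) If $q<d$, an open and dense set of $C^\infty$ sensors admits none of size below $K$.*

*Proof.* See Appendix E. ∎

## V. An example

Let $K\to\infty$ with $d$, $q$ and $\varepsilon$ fixed. Take $\log_2\ell=\lceil(\log_2K)^2\rceil$, let $t$ be a sufficiently large power of $K$, and allow uploads of polynomial length. Fix $\delta\in(0,1)$.

With $(1+\delta)\,d\log_2\ell$ bits of feedback, Theorem 3 comes within a factor $1+\varepsilon$ of (1) using $B=O(\log^3K)$ bits. With $(1-\delta)\,d\log_2\ell$ bits, Theorem 2 shows that coming within any constant factor requires $B=\Omega(K)$. This is the cost of collecting all the raw channels, up to a logarithmic factor.

## VI. Conclusions

For typical nonlinear sensors on a large parameter set, local statistics followed by generic aggregation give essentially no gain over forwarding raw data. The gain returns once the agents receive as many bits as a coarse estimate of the parameter contains. The feedback in consensus+innovations algorithms is therefore necessary in this setting.

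The lower bounds concern random or generic sensors, and structured nonlinear models may escape them. We do not know whether Theorem 1 holds for $C^\infty$ fields. For smooth sensors, we have proved Theorems 2 and 4(c).

## Appendix A. Proof of Lemma 1, and three tools

**Proof of Lemma 1.** Suppose that a map of at most linear growth is differentiable at $x_0$, and that $t\|X_t-x_0\|^2$ is uniformly integrable. Its first-order remainder at $X_t$ is $\|X_t-x_0\|$ times a bounded factor that tends to zero in probability. The remainder is therefore $o(t^{-1/2})$ in $L^2$.

Apply this to the encoders. The mean of the $x_n(t)$ over the agents is
$$\tfrac1N\sum_n\varphi_n(\bar y_n(t))=\psi(\theta)+\tfrac1N\Phi\bar v(t)+o(t^{-1/2}).$$
The increments in (2) are $o(t^{-1/2})$ in $L^2$, because $\bar v(t)-\bar v(t-1)=O(1/t)$. So the $L^2$ norm $e_t$ of the off-consensus component obeys $e_t\le\lambda\big(e_{t-1}+o(t^{-1/2})\big)$, and $e_t=o(t^{-1/2})$. Now apply the first paragraph to $\Psi$. ∎

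**Increments.** Under Assumption 2,
$$c\min\{1,\|x\|^2\}\le\operatorname{Var}\big(\xi(x)-\xi(0)\big)\le\|x\|^2.\tag{4}$$
The upper bound follows by integrating the gradient. For the lower bound, the variance is continuous, equals $(1+o(1))\|x\|^2$ near zero, and is a positive constant for $\|x\|_\infty\ge1$. A zero at some $x\ne0$ would make the covariance periodic, which its compact support forbids.

**Resampling.** Cover $[-T,T]^q$ by disjoint cubes of side $\Delta$, and add the remainder of $\mathbf R^q$ as one more set. We call these sets *bins*. A map is a *step map* if it is constant on each bin.

For each agent and each cube, draw an independent uniform point of that cube. In the last bin, fix any point. Let $\tilde y_n$ be the point of agent $n$ in the bin that contains $y_n$. Given the drawn points, every function of $\tilde y_n$ is a step map of $y_n$.

**Lemma 2.** *If $y\sim\mathcal N(\mu,\sigma^2I_K)$, the laws of $y$ and $\tilde y$ are within total variation distance $K\Delta/\sigma+\mathbf P(\|y\|_\infty>T)$.*

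*Proof.* On each product of cubes, the density of $\tilde y$ is the average of the density $p$ of $y$. Averaging one coordinate at a time bounds the total $L^1$ difference there by $\Delta\sum_i\|\partial_ip\|_1\le K\Delta/\sigma$. Both laws give the rest of the space mass at most $\mathbf P(\|y\|_\infty>T)$. ∎

**Concentration.**

**Lemma 3.** *Let $r=2^{-j}$ with $j\geq0$. Let $X:\Theta\to[0,1]$ be a measurable random field whose restrictions to sets at pairwise $\|\cdot\|_\infty$-distance at least $2r$ are independent. Then, for all real $a$,*
$$\mathbf E\exp\big(a(\langle X\rangle-\mathbf E\langle X\rangle)\big)\le\exp\big(3^da^2(r/\ell)^d/8\big).$$

*Proof.* Cut $\Theta$ into cubes of side $r$, and color them by their indices modulo 3. Cubes of one color make independent contributions, each in $[0,(r/\ell)^d]$. Apply Hölder's inequality across the $3^d$ colors and Hoeffding's lemma within each color. ∎

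## Appendix B. Proof of Theorem 1

**From worth to a projection.** Let $P(\theta)$ be the orthogonal projection onto the row space of $\Phi(\theta)$. Almost every point of $\{\theta:\Psi(\psi(\theta))=\theta\}$ is a regular point of Lebesgue density one. Differentiating there gives $GH=I_d$. Since $G=GP$, we get $d=\operatorname{tr}(GPH)\le\|G\|\,\|PH\|$. Hence
$$w\le\|PH\|^2/d\qquad\text{almost everywhere.}\tag{5}$$

For encoders fixed in advance, $P(\theta)$ depends only on $f(\theta)$, so the right side has mean at most $m$. We must make this bound uniform over all encoders.

We do so by revealing the field one layer at a time, in the spirit of the spatially independent martingales of [15]. The condition $s<d/q$ plays the same role as in the entropy approach to Vitushkin's theorem on superpositions [16].

**A bounded functional.** Fix $m\le K$ and a truncation level $S>0$. For $b\in\mathbf R^{m\times K}$, put
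$$Q(b)=b^T(I+bb^T)^{-1}b,\qquad F(b,H)=S^{-1}\operatorname{tr}\big(H^TQ(b)H\big)\,\mathbf 1\{\|H\|^2\le S\}.$$
Then $0\preceq Q\preceq I$, $\operatorname{tr}Q\le m$ and $0\le F\le1$.

For Borel maps $u_n:\mathbf R^q\to\mathbf R^{m\times q}$, write $u(y)=[u_1(y_1)\ \cdots\ u_N(y_N)]$ and
$$\Lambda(u)=\big\langle F\big(u(f(\theta)),H(\theta)\big)\big\rangle .$$
For each fixed $u$, the independence of $f(\theta)$ and $H(\theta)$ gives $\mathbf E\Lambda(u)\le md/S$.

Let $\mathcal U$ be the countable family of those $u$ whose entries are finite rational combinations of indicators of rational boxes. Define
$$Z=\sup_{u\in\mathcal U}|\Lambda(u)-\mathbf E\Lambda(u)|.$$
Every Borel $u_n$ is a Lebesgue-almost everywhere limit of such maps. Almost surely, each $Df_n$ has rank $q$ at almost every $\theta$, so preimages of null sets under $f_n$ are null. By bounded convergence, almost surely,
$$\Lambda(u)\le md/S+Z\qquad\text{for all Borel }u.\tag{6}$$

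**A martingale across scales.** Let $\mathcal F_j$ be generated by the layers of index less than $j$ in all channels. Let $\Lambda_j(u)=\mathbf E[\Lambda(u)\mid\mathcal F_j]$, defined for every $u$ by integrating out the other layers. Martingale convergence holds simultaneously on the countable family $\mathcal U$, so
$$Z\le\sum_{j\ge0}\sup_{u\in\mathcal U}|\Lambda_{j+1}(u)-\Lambda_j(u)|.\tag{7}$$
Given $\mathcal F_j$, the vector $f(\theta)$ is gaussian with covariance $\sigma_j^2I_K$, where $\sigma_j=\sigma_02^{-sj}$. It is conditionally independent of $H(\theta)$.

We now bound the $j$th term of (7). Fix $\delta\in(0,1)$.

**Reduction to step maps.** Use bins with $T=\sigma_0\sqrt{K/\delta}$ and $\Delta=\delta\sigma_{j+1}/K$. Their number satisfies
$$M\le C(K/\delta)^{3q/2}\,2^{sqj}.$$
Let $\tilde u(y)=u(\tilde y)$, a random step map. For $i\in\{j,j+1\}$, apply Lemma 2 conditionally on $\mathcal F_i$ and $H(\theta)$. It shows that $\Lambda_i(u)$ differs from the mean of $\Lambda_i(\tilde u)$ over the drawn points by at most
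$$\delta+\big\langle\mathbf P(\|f(\theta)\|_\infty>T\mid\mathcal F_i)\big\rangle .$$
This bound does not depend on $u$. By Chebyshev's inequality, its expectation is at most $2\delta$.

**Reduction to finitely many step maps.** We use Warren's bound in the form given in [17]: $p\ge\nu$ real polynomials of degree at most $D$ in $\nu$ variables take at most $(8eDp/\nu)^\nu$ sign vectors in $\{-1,0,1\}^p$.

A step map has $\nu=mKM$ real parameters. For each of the $M^N$ tuples of bins, each entry of $Q(u(y))$ is a ratio of polynomials of degree at most $2m$ in these parameters, with positive denominator. Compare every such entry with every multiple of $\delta/K$ in $[-1,1]$. This gives between $\nu$ and $3M^NK^3/\delta$ polynomials.

If two step maps have the same sign vector, their matrices $Q(u(y))$ are within $\delta$ in operator norm for all $y$. Their values of $F$ are then within $\delta$. Choosing one step map for each sign vector gives a deterministic set $\mathcal V$ with
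$$\ln|\mathcal V|\le CK^3M\ln(2M/\delta)\le CK^3(K/\delta)^{2q}(j+1)\,2^{sqj}.$$

**Summing over scales.** Fix $u\in\mathcal V$ and condition on $\mathcal F_j$. The integrand of $\Lambda_{j+1}(u)$ at $\theta$ depends only on the value and the Jacobian of layer $j$ at $\theta$. That layer has range $2^{-j}$, so Lemma 3 applies with $r=2^{-j}$. The maximal inequality for subgaussian variables, together with the two reductions, gives
$$\mathbf E\sup_{u\in\mathcal U}|\Lambda_{j+1}(u)-\Lambda_j(u)|\le6\delta+C\sqrt{\frac{K^3(K/\delta)^{2q}(j+1)\,2^{sqj}}{\ell^d\,2^{dj}}}.$$
Take $\delta=\delta_02^{-(d-sq)j/(4q)}$ with $\delta_0\in(0,1)$. Since $sq<d$, both terms are summable in $j$, and
$$\mathbf EZ\le C\delta_0+CK^{3/2}(K/\delta_0)^q\,\ell^{-d/2}.\tag{8}$$

**End of the proof of the bound.** By (6), every Borel $u$ satisfies
$$\big\langle\operatorname{tr}\big(H^TQ(u(f))H\big)\big\rangle\le md+R,\qquad R=SZ+\big\langle\|H\|^2\mathbf 1\{\|H\|^2>S\}\big\rangle .$$
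We have $\mathbf ER\le S\,\mathbf EZ+3(Kd)^2/S$. Choose $S=CK^3/\varepsilon^2$, then $\delta_0=c\,\varepsilon^2/(KS)$, and finally $\ell\ge(K/\varepsilon)^C$. By (8), $\mathbf ER\le\varepsilon^2/K$. Markov's inequality and a union bound show that $R\le\varepsilon$ for all $m\le K$ with probability at least $1-\varepsilon$.

On this event, take any estimator and set $u_n=aD\varphi_n$, with $u_n=0$ where the derivative does not exist. As $a\to\infty$, $Q(a\Phi)$ increases to $P$. So $\langle\|PH\|^2\rangle\le md+\varepsilon$, and (5) gives $\langle w\rangle\le m+\varepsilon$.

**The converse.** Choose linear encoders for which $\psi$ consists of $m$ raw channels. We first check that $\psi$ is almost surely injective.

On the event that $\psi$ has a given Lipschitz constant, a collision between points at least $\rho$ apart forces two points of a fine $\eta$-grid, at least $\rho/2$ apart, to have values within $O(\eta)$. By (4), this has probability $O(\eta^{m-2d})$, which tends to zero with $\eta$.

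Let $\Psi(x)$ be a Borel choice of minimizer of $\|x-\psi(\cdot)\|$ over $\Theta$. Almost every $\theta$ is an interior point where $D\psi$ has rank $d$. At such a point, injectivity and the first-order optimality condition show that $\Psi$ is differentiable at $\psi(\theta)$, with derivative $(D\psi)^+$. Hence $w=d/\operatorname{tr}\big((D\psi^TD\psi)^{-1}\big)$. Jensen's inequality and (1), with $m$ in place of $K$, give $\mathbf Ew\ge m-d-1$. ∎

## Appendix C. Proof of Theorem 2

Put
$$h=\frac1{16\sqrt t\,(\sqrt q+\sqrt{2B})},\qquad p_i(\theta)=\mathbf P_\theta\big(|\hat\theta_i-\theta_i|\ge h/2\big).$$
We will bound each $\langle p_i\rangle$ from below.

Fix the seed $\omega$ until the last step. Also condition on the residuals $y_n(\tau)-\bar y_n(t)$, which are independent of $\bar y=\bar y(t)$ and have a law free of $\theta$. The protocol is then a deterministic function of $\bar y\sim\mathcal N(f(\theta),I_K/t)$.

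**Reduction to finitely many encoders.** Given $\bar y_n$, an agent $n\ge2$ follows one of at most $2^{L2^\beta}$ strategies, since each of its $L$ bits is a function of at most $\beta$ bits. Call this strategy $u_n(\bar y_n)$.

Use bins with $\Delta=1/(32K\sqrt t)$ and $T=C\sqrt{K/\varepsilon}$. There are $M\le(Kt/\varepsilon)^C$ of them. By the inequalities of Chebyshev and Markov, with probability at least $1-\varepsilon/4$ over the sensors,
$$\big\langle\mathbf P_\theta(\|\bar y\|_\infty>T)\big\rangle\le1/32.\tag{9}$$
Under (9), Lemma 2 shows that resampling the inputs of agents $2,\dots,N$ changes $\langle p_i\rangle$ by at most $1/16$.

The resampled protocol is a mixture of protocols in which all the $u_n$ are step maps. There are at most $2^{L2^\beta NM}$ such tuples $u=(u_2,\dots,u_N)$. We do not count the behaviors of agent 1; the next step maximizes over them.

**How fast the view of agent 1 changes.** Fix $u$ and $i$. Let $K_1=K-q$, and let $f_-=(f_2,\dots,f_N)$. Take $x,g\in\mathbf R^{K_1}$ and $z\sim\mathcal N(0,I_{K_1})$.

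Let $\Pi_\tau$ be the transcript between agent 1 and the network when agent 1 follows a deterministic strategy $\tau$ and the other agents see $x+z/\sqrt t$. There are finitely many such strategies. Define
$$V_u(x,g)=\max_\tau\sum_\pi\big|\mathbf E\big[g^Tz\;\mathbf 1\{\Pi_\tau=\pi\}\big]\big| .$$

The view of agent 1 consists of $\bar y_1$ and its transcript. Let $A$ be an event determined by this view, and let $z_1=\sqrt t\,\bar v_1(t)$. Differentiating the gaussian density gives
$$\partial_i\mathbf P_\theta(A)=\sqrt t\;\mathbf E\big[\mathbf 1_A\,(\partial_if_1^Tz_1+\partial_if_-^Tz)\big].$$
Given $z_1$, agent 1 follows a deterministic strategy and $A$ is a set of transcripts. So the total variation distance between its views at $\theta$ and $\theta+he_i$ is at most
$$X_u(\theta)=\min\Big\{1,\ \sqrt t\int_0^h\big(\|\partial_if_1\|+V_u(f_-,\partial_if_-)\big)(\theta+re_i)\,dr\Big\},\tag{10}$$
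whatever agent 1 does.

**A key inequality.** For fixed $x$ and an independent $g\sim\mathcal N(0,I_{K_1})$, we claim that
$$\mathbf E\,V_u(x,g)\le\sqrt{2B}.\tag{11}$$
This is an infinitesimal version of [10, eq. (10)]. We give a direct proof.

Let agent 1 use a maximizing strategy $\tau(g)$, and let $\Pi$ be the resulting transcript. Each event $\{\Pi=\pi\}$ is the product of a set of $g$ and a set of $z$. Hence $g$ and $z$ are independent given $\Pi$.

Let $\mu=\mathbf E[z\mid\Pi]$, and let $\Sigma_g,\Sigma_z$ be the conditional covariances. Then $\mathbf EV_u(x,g)=\mathbf E|g^T\mu|$, and
$$K_1=\mathbf E(g^Tz)^2=\mathbf E(g^T\mu)^2+\mathbf E\,g^T\Sigma_zg\ \ge\ \mathbf E(g^T\mu)^2+\mathbf E\operatorname{tr}(\Sigma_g\Sigma_z).$$
The inequality $a\ge1+\ln a$, applied to the eigenvalues, gives
$$\operatorname{tr}(\Sigma_g\Sigma_z)\ge K_1+\ln\det(\Sigma_g\Sigma_z).$$
The gaussian law maximizes entropy for a given covariance, and $\Pi$ takes at most $2^B$ values. In terms of mutual information,
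$$\tfrac12\mathbf E\ln\det(\Sigma_g\Sigma_z)\ge-I(g,z;\Pi)\ge-B\ln2 .$$
The last three displays give $\mathbf E(g^T\mu)^2\le2B\ln2$, which proves (11).

**Uniformity over encoders.** At each point, $\partial_if$ is standard gaussian and independent of $f$. By (11) and the choice of $h$, the mean of $X_u(\theta)$ over the sensors is at most $1/16$.

The variable $X_u(\theta)$ depends only on $f$ and its derivative along a segment of length $h<1$. Lemma 3 with $r=1$ therefore gives
$$\mathbf P\big(\langle X_u\rangle>1/8\big)\le e^{-c\ell^d}.$$
By (3), $d\,2^{L2^\beta NM}e^{-c\ell^d}\le\varepsilon/4$. So, with probability at least $1-\varepsilon/2$, (9) holds and $\langle X_u\rangle\le1/8$ for all $u$ and $i$. In that case we call the pair $(f,\omega)$ *good*. This property involves neither the residuals nor the choices of the agents.

**From total variation to error.** Let $(f,\omega)$ be good. An estimate cannot be at distance less than $h/2$ from both $\theta_i$ and $\theta_i+h$. For a protocol with step maps $u$, (10) thus gives
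$$p_i(\theta)+p_i(\theta+he_i)\ge1-X_u(\theta).$$
Integrating over the $\theta\in\Theta$ with $\theta+he_i\in\Theta$, we get
$$2\langle p_i\rangle\ge1-h/\ell-1/8\ge3/4 .$$
The original protocol therefore has $\langle p_i\rangle\ge3/8-1/16>1/4$, for every value of the residuals.

By Markov's inequality, with probability at least $1-\varepsilon$ over $f$, the good seeds have probability at least $1/2$. Summing over the coordinates gives
$$\langle\mathrm{MSE}\rangle\ge d\cdot\frac12\cdot\frac14\cdot\frac{h^2}4\ge\frac{d}{25000\,(B+q)\,t}.\qquad∎$$

## Appendix D. Proof of Theorem 3

Each transmitted real number takes $O(\log t)$ bits, and so does each sum, because $N\le t$. A grid point can be named with at most $d\log_2(\ell t)$ bits. This gives the bounds on $B$, $L$ and $\beta$.

Fix $\theta$. Probabilities and expectations below are over both the sensors and the noise.

**The pilot is accurate.** Put $a=\alpha/16$, $r=t^{a-1/2}$ and $\rho=t^{2a-1/2}$. Let $\theta^*$ be a grid point nearest to $\theta$.

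Consider the event that, on every pilot channel, both the received value and the value of the sensor at $\theta^*$ lie within $r$ of the value of the sensor at $\theta$. By (4) and gaussian tail bounds, this event fails with probability at most $Ck\exp(-ct^{2a})$. That is at most $C(\ell t)^{-4}$, because $\log_2\ell\le K\le t^{1/C}$.

On this event, the pilot sensors at $\tilde\theta$ are all within $3r$ of their values at $\theta$. By (4), a given grid point farther than $\rho$ from $\theta$ has this property with probability at most
$$(Cr/\rho)^k\le t^{-ak/2}\le(\ell t)^{-aC_0/2}.$$
Take $C_0=2(d+4)/a$. A union bound over the grid gives $\mathbf P(\|\tilde\theta-\theta\|>\rho)\le C(\ell t)^{-4}$. Since $\|\tilde\theta-\theta\|\le\sqrt d\,\ell$,
$$\mathbf E\|\tilde\theta-\theta\|^{2+2\alpha}\le\rho^{2+2\alpha}+Ct^{-4}\le Ct^{-1-\alpha/2}.\tag{12}$$

**The correction is nearly efficient.** The pilot is independent of the other $K'=K-k$ channels. Given $\tilde\theta$, the matrix $\tilde H$ is therefore standard gaussian. Before quantization, the final error is
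$$\tilde H^+\bar v'(t)+\tilde H^+e,\qquad e=f'(\theta)-f'(\tilde\theta)-\tilde H(\theta-\tilde\theta).$$
The first term has mean square $d/((K'-d-1)t)$.

The variable $\|\tilde H^+\|^2$ is a sum of $d$ reciprocals of $\chi^2_{K'-d+1}$ variables, so its $L^4$ norm is at most $C/K$. Given $\tilde\theta$, the coordinates of $e$ are centered gaussians. By Assumption 2, their standard deviation is at most $C\|\tilde\theta-\theta\|^{1+\alpha}$. The conditional Cauchy–Schwarz inequality and (12) give
$$\mathbf E\|\tilde H^+e\|^2\le Ct^{-1-\alpha/2}.$$

Quantizing a number $b$ changes it by at most $(1+b^2)/t^2$. Each agent's summand has $L^4$ norm at most $C$, so quantization adds at most $CK/t^2$ in $L^2$. Altogether,
$$\big(\mathbf E\|\hat\theta-\theta\|^2\big)^{1/2}\le\sqrt{\frac{d}{(K-k-d-1)\,t}}+Ct^{-1/2-\alpha/4}+\frac{CK}{t^2}.$$
Under the conditions on $K$ and $t$, the right side is at most $\sqrt{(1+\varepsilon)d/(Kt)}$. ∎

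## Appendix E. Proof of Theorem 4

Let $g_n=Df_n^TDf_n$ be the information matrix of agent $n$, and let $g=\sum_ng_n=H^TH$.

### A. Proof of (a)

**Left inverses with a given derivative.** Let $\chi$ be a smooth embedding of $\Theta$. Let $E$ be a smooth matrix field with $E\,D\chi=I_d$ near $\Theta$. A tubular neighborhood provides a smooth left inverse $\rho$ of $\chi$. Define
$$R(x)=\rho(x)+E(\rho(x))\big(x-\chi(\rho(x))\big),$$
and cut it off smoothly away from $\chi(\Theta)$. Then $R$ is smooth and bounded. On $\Theta$, it satisfies $R(\chi(\theta))=\theta$ and $DR(\chi(\theta))=E(\theta)$.

**The messages.** Solve the Poisson equation $\operatorname{tr}\nabla^2U_n=\operatorname{tr}g_n$ near $\Theta$, for instance by the Newton potential of a cutoff of the right side. The symmetric matrix $T_n=g_n-\nabla^2U_n$ then has trace zero. Put
$$\psi_n(\theta)=\big(T_n(\theta),\ \nabla U_n(\theta)+T_n(\theta)\theta\big).$$
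This map has $d(d+1)/2-1+d=m_\star$ coordinates. For the linear map $A(\theta):(T,b)\mapsto b-T\theta$, the derivatives of $T_n$ cancel, and
$$A(\theta)\,D\psi_n(\theta)=\nabla^2U_n+T_n=g_n(\theta).$$

We may add a common harmonic function to all the $U_n$. The cubic $\sum_{i\ge2}(\theta_1^3-3\theta_1\theta_i^2)$ is harmonic, and its Hessian is an injective linear function of $\theta$. Adding a large multiple of it makes $\psi=\frac1N\sum_n\psi_n$ an embedding of $\Theta$.

**The estimator.** Apply the left-inverse construction with $\chi=f_n$ and $E=g_n^{-1}Df_n^T$ to obtain $R_n$. Set $\varphi_n=\psi_n\circ R_n$, after extending $\psi_n$ smoothly to $\mathbf R^d$. Apply the construction again with $\chi=\psi$ and $E=Ng^{-1}A$ to obtain $\Psi$.

Then $\Psi(\psi(\theta))=\theta$, and the $n$th block of $G$ is
$$g^{-1}A\,D\psi_n\,g_n^{-1}Df_n^T=g^{-1}Df_n^T .$$
So $G=H^+$, and Lemma 1 gives efficiency.

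### B. Proof of (b)

**A necessary condition.** A smooth efficient estimator satisfies $GH=I_d$ and $\|G\|^2=\operatorname{tr}g^{-1}$ in the interior of $\Theta$. The unique left inverse of least norm is $H^+$, so $G=H^+$. With the smooth $d\times m$ matrix field $A=g\,D\Psi(\psi)/N$, this reads
$$A(\theta)\,D\varphi_n(f_n(\theta))=Df_n(\theta)^T\qquad\text{for all }n.\tag{13}$$
In particular, $\psi_n=\varphi_n\circ f_n$ satisfies $A\,D\psi_n=g_n$.

**Counting Taylor coefficients.** We count coefficients, as Hilbert did in discussing his thirteenth problem. Move the origin to an interior point of $\Theta$. Let $p_r=\binom{r+d}{d}$, the number of monomials of degree at most $r$. Since messages can be padded with zeros, it suffices to exclude $m=m_\star-1$.

Fix the Taylor polynomial of $A$ of degree $r$, with $A(0)$ of rank $d$. Consider the linear space of polynomial maps $\chi:\mathbf R^d\to\mathbf R^m$ of degree at most $r+1$ such that $\chi(0)=0$ and $A\,D\chi$ is symmetric up to degree $r$.

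The lowest homogeneous part $\chi_0$ of such a map makes $A(0)D\chi_0$ symmetric. Hence $A(0)\chi_0$ is the gradient of a homogeneous polynomial. Filtering by the lowest degree, we see that the space has dimension at most $(m-d)p_{r+1}+p_{r+2}$.

The Taylor polynomials of degree $r$ of the attainable tuples $(g_1,\dots,g_N)$ therefore lie in a semialgebraic set of dimension at most
$$\big(md+N(m-d+1)+o(1)\big)\,p_r\qquad(r\to\infty).$$
The space of all tuples has dimension $\frac12Nd(d+1)\,p_r$. This is larger for large $r$ whenever $m(N+d)<Nm_\star$. For $m=m_\star-1$, that inequality is the hypothesis $N>d(m_\star-1)$.

So there are unattainable polynomial fields $g_1,\dots,g_N$ arbitrarily close to $I_d$ near $\Theta$. By Nash's theorem [18], every $C^\infty$ Riemannian metric is induced by a $C^\infty$ embedding into some Euclidean space. Applying it to extensions of the $g_n$ gives the required sensors.

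### C. Proof of (c)

Take $m=K-1$, and put $a(\theta)=A(\theta)^T\theta\in\mathbf R^m$. By (13),
$$Df_n(\theta)\,\theta=D\varphi_n(f_n(\theta))^Ta(\theta).$$
The part of degree $k\geq1$ on the left is $k$ times the part of degree $k$ of $f_n$. Since $a(0)=0$, the part of degree $k$ on the right involves only lower-degree parts of $f_n$.

By induction, the Taylor polynomial of $f$ of degree $r$ is a polynomial function of $f(0)$ and of the Taylor coefficients, up to degree $r$, of $a$ and the $D\varphi_n$. These are $mp_r+O(r^q)$ parameters. Because $q<d$, this is less than $Kp_r$ for large $r$.

The attainable Taylor polynomials thus lie in a closed nowhere dense set. The map from $f$ to its Taylor polynomial is continuous and open, so the sensors that avoid this set form an open dense family. ∎
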